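# Neural networks with prescribed large time behaviour: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vakulenko and Gordon showed that a network with a generalized Hebb matrix can approximate, in the $C^1$ norm, any $C^1$ map of a cube into itself, in such a way that the cube absorbs all trajectories. We give a short proof that uses only a trigonometric polynomial, one integration by parts and Riemann sums.

The proof applies to every $C^1$ sigmoid with integrable derivative and distinct limits at $\pm\infty$. It shows that two iterations suffice for absorption. For sign neurons the same argument gives uniform approximation of continuous maps of the cube into itself, again with absorption.

## 1. Introduction

We study the networks

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^M K_{ij}x_j(t)+\theta_i\Big)\qquad i=1,\dots,M \tag{1.1}$$

whose synaptic matrix obeys the generalized Hebb rule

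$$K=AB,\qquad A\in\mathbb R^{M\times p},\quad B\in\mathbb R^{p\times M},\quad 0<p<M. \tag{1.2}$$

For continuous states, $\sigma$ is a fixed function such that

$$\sigma\in C^1(\mathbb R),\qquad \int_{\mathbb R}|\sigma'(y)|\,dy<\infty,\qquad \sigma(+\infty)\ne\sigma(-\infty). \tag{1.3}$$

For discrete states, $\sigma=\operatorname{sgn}$.

Vakulenko and Gordon [1] proved that the collective coordinates $q=Bx$ can imitate any $C^1$ map of a cube into itself, and that all trajectories can at the same time be made to enter the cube and stay there. They assumed that $\sigma\in C^\infty$, that $\sigma'$ decreases fast and that $\sigma(+\infty)>\sigma(-\infty)$. This is a special case of (1.3). For related results in continuous time, see [2].

Approximation on a compact set is classical [3–5], also with derivatives [6]. The difficulty is absorption, which concerns the whole space. In [1] it is obtained from an error estimate of the form $\varepsilon(1+|q|)$ on $\mathbb R^p$, proved by plane wave and wavelet expansions. Estimates on the whole space are also supplied by general density theorems, either uniform [7, 8] or weighted [9–11]. Quoting these moves the difficulty into their proofs (see section 4).

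Our purpose is to show that no error estimate on the whole space is needed. It is enough that the approximating networks have a *common bound*. The first iteration then brings every point into one fixed large cube, and ordinary approximation on that cube controls all later iterations. The common bound comes from an integration by parts in one variable.

The other ingredients are known. The passage through trigonometric polynomials, with one sinusoid approximated by sigmoids, is taken from Hornik, Stinchcombe and White [5]. A reduction to one variable in the non-compact setting is made in [9]. Sinusoids are represented by superpositions of steps in [12], and networks are obtained as Riemann sums in [1, 4, 13]. Bounded, locally uniform convergence is the sequential convergence of Buck's strict topology [14]. Approximation of exponentials by bounded combinations of translates goes back to Beurling [15]. No theorem from these papers is used in our proofs.

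## 2. Main results

### 2.1. Continuous states

By (1.1) and (1.2), the coordinates $q=Bx$ satisfy $q(t+1)=F(q(t))$, where

$$F(q)=\sum_{i=1}^M B_i\,\sigma(\langle A_i,q\rangle+\theta_i). \tag{2.1}$$

Here $A_i\in\mathbb R^p$ are the rows of $A$ and $B_i\in\mathbb R^p$ are the columns of $B$. The neuron states are recovered from $x_i(t+1)=\sigma(\langle A_i,q(t)\rangle+\theta_i)$.

We write $|\cdot|$ for the maximum norm on $\mathbb R^p$ and for the associated operator norm. Let $Q_R=[-R,R]^p$ and $Q=Q_1$, and for a cube $D$ put

$$\|f\|_{C^1(D)}=\sup_{q\in D}\max\{|f(q)|,|f'(q)|\}.$$

**Theorem 1.** *Suppose that $\sigma$ satisfies (1.3). For every $C^1$ map $G:Q\to Q$ and every $\delta>0$ there are $M>p$, $A$, $B$ and $\theta$ such that the map (2.1) satisfies*

$$\|F-G\|_{C^1(Q)}<\delta \tag{2.2}$$

*and*

$$F(Q)\subset Q,\qquad F(F(\mathbb R^p))\subset Q. \tag{2.3}$$

*In particular, $q(t)\in Q$ for all $t\ge2$, whatever the initial point $q(0)\in\mathbb R^p$.*

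This contains theorem 1 of [1], where the entrance time may depend on $\delta$ and $q(0)$. The function $\sigma$ need not be monotone, and $G(Q)$ may touch the boundary of $Q$. Section 3.1 explains the idea, and appendix A gives the complete proof.

### 2.2. Discrete states

The corresponding statement for spins contains theorem 2 of [1]. Any convention $\operatorname{sgn}0\in[-1,1]$ is allowed.

**Theorem 2.** *Let $\sigma=\operatorname{sgn}$. For every continuous map $G:Q\to Q$ and every $\delta>0$ there is a map (2.1), with $M>p$, that satisfies (2.3) and $\sup_Q|F-G|<\delta$.*

## 3. Construction of the network

### 3.1. Continuous states: outline of the proof

Property (2.2) does not imply absorption. For example, take $p=1$, $G=0$ and $\sigma(y)=1/(1+e^{-y})$. For large $a$, the map $F(q)=4\sigma(a(q-2))$ is $C^1$-small on $Q$, but it sends $[3,\infty)$ into itself.

Every network map is bounded, so one might approximate on a cube large enough to contain the range of $F$. In general this is circular, because a larger cube requires a new network, whose range may be larger still. We avoid the circle by bounding the range before choosing the network.

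First, we approximate $G$ on $Q$ by a trigonometric polynomial $T$ that maps all of $\mathbb R^p$ into a smaller cube $Q_\lambda$, $\lambda<1$. Second, we construct sums of sigmoids $\varphi_n$, bounded on $\mathbb R$ independently of $n$, that tend to the sine in $C^1$ on bounded intervals.

Replacing each sine in $T$ by $\varphi_n$ gives networks $F_n$ whose ranges lie in one cube $Q_R\supset Q$. On this cube $F_n\to T$. For large $n$ we therefore have

$$\mathbb R^p\xrightarrow{\ F_n\ }Q_R\xrightarrow{\ F_n\ }Q\subset Q_R,$$

which is (2.3).

### 3.2. Discrete states: proof of theorem 2

Here $\varphi_n$ is a staircase, as in section 3.2 of [1]. Put $s_r=\pi r/n$ and

$$\varphi_n(z)=\frac12\sum_{r=1-n^2}^{n^2}(\sin s_r-\sin s_{r-1})\operatorname{sgn}(z-s_r).$$

The sum telescopes. It vanishes outside $[-\pi n,\pi n]$, and inside this interval it equals $\sin s_r$ on $(s_r,s_{r+1})$. At a node its value lies between the one-sided limits. Hence $|\varphi_n|\le1$ on $\mathbb R$, and $|\varphi_n(z)-\sin z|\le\pi/n$ for $|z|\le\pi n$.

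This replaces step 2 of appendix A. Step 1 and the final step apply to a continuous $G$ with the uniform norm in place of the $C^1$ norm, and they give theorem 2. ∎

## 4. Comparison with other proofs

The proof in [1] extends $G$ so that it contracts outside the cube, smooths the extension, and approximates it on $\mathbb R^p$ by a sum of plane waves. It then builds from $\sigma'$ a wavelet with two vanishing moments and expands the derivative of each wave by the Calderón identity. The tails of the resulting double integral have to be estimated before it is discretized.

We keep an extension, an averaging and a Riemann sum. Because our extension is periodic, averaging turns it exactly into a finite sum of plane waves, all with the same profile. This profile is the sine, and it requires only one integral over a finite interval. The contraction, the weighted error, the sampling of directions and all of the wavelet analysis are no longer needed.

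The closest recent result is that of Neufeld and Schmocker [10]. For the sigmoids of [1], it approximates a bounded $C^1$ map with bounded derivative, together with that derivative, to within $\varepsilon(1+|q|)$. The theorem of [1] follows quickly from this, but it is the very estimate to which appendix A of [1] is devoted. Its proof in [10] combines the Hahn–Banach theorem, a Riesz representation theorem on weighted spaces and Korevaar's distributional approach to Wiener's Tauberian theorem.

The other global results also need substantial tools. The papers [9] and [11] rest on weighted Stone–Weierstrass and Nachbin theorems, respectively. Ito [7] uses the inverse Radon transform. Van Nuland [8] combines estimates for rotation averages with Hahn–Banach duality and an induction on the dimension. The theorems of [8] and [9] do not include derivatives. These works establish density statements that we do not reprove, since theorem 1 does not require them.

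## 5. Conclusion

Under (1.3), approximation with absorption follows from one fact: the sine is a local $C^1$ limit of uniformly bounded sums of sigmoids. The dynamics does the rest, since after one iteration only a fixed compact set matters. The construction gives formulas for the weights and thresholds, but we make no claim that the number of neurons is economical.

## Appendix A. Proof of theorem 1

A non-zero constant factor in $\sigma$ can be absorbed into $B$ in (2.1). We may therefore assume that $\int_{\mathbb R}\sigma'=1$. Put $V=\int_{\mathbb R}|\sigma'|$.

**Step 1. A trigonometric polynomial with values inside the cube.** Since $G$ and $G'$ are uniformly continuous on $Q$, there is $\lambda\in(0,1)$ such that the map $q\mapsto\lambda G(\lambda q)$ is within $\delta/3$ of $G$ in $C^1(Q)$. Take a $2\pi$-periodic $C^1$ function $h:\mathbb R\to(-1,1)$ with $h(z)=\lambda z$ for $|z|\le1$, and set

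$$H(q)=\lambda\,G(h(q_1),\dots,h(q_p)).$$

This periodic $C^1$ map satisfies $|H|\le\lambda$ and equals $\lambda G(\lambda q)$ on $Q$. We average it with the classical kernel of de la Vallée Poussin:

$$T(q)=\int_{Q_\pi}H(q-y)W_N(y)\,dy,\qquad W_N(y)=\gamma_N\prod_{l=1}^p(1+\cos y_l)^N,$$

where $\gamma_N$ makes $\int_{Q_\pi}W_N=1$. Since $W_N\ge0$, we have $|T|\le\lambda$.

For $0<\varepsilon<\pi$, the mass of $W_N$ in $Q_\pi\setminus Q_\varepsilon$ is at most $\frac{2\pi p}{\varepsilon}\big(\frac{1+\cos\varepsilon}{1+\cos(\varepsilon/2)}\big)^N$, which tends to zero as $N\to\infty$. As $H$ and $H'$ are bounded and uniformly continuous, $T\to H$ and $T'\to H'$ uniformly. We fix $N$ so that

$$\|T-G\|_{C^1(Q)}<2\delta/3,\qquad |T(q)|\le\lambda\quad(q\in\mathbb R^p). \tag{A.1}$$

By periodicity, $T(q)=\int_{Q_\pi}H(y)W_N(q-y)\,dy$. Thus $T$ is a trigonometric polynomial, and we can write

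$$T(q)=\sum_{j=1}^m c_j\sin(\langle k_j,q\rangle+\beta_j),\qquad c_j\in\mathbb R^p,\quad k_j\in\mathbb Z^p,\quad\beta_j\in\mathbb R. \tag{A.2}$$

The cosines and the constant term correspond to $\beta_j=\pi/2$.

**Step 2. Bounded approximation of the sine.** For $n=1,2,\dots$ let

$$u_n(z)=\int_{-\pi n}^{\pi n}\sigma(n(z-s))\cos s\,ds. \tag{A.3}$$

Integration by parts produces no boundary terms, because $\sin(\pm\pi n)=0$. It gives the first formula below, and differentiation of (A.3) gives the second:

$$u_n(z)=\int_{-\pi n}^{\pi n}n\sigma'(n(z-s))\sin s\,ds,\qquad u_n'(z)=\int_{-\pi n}^{\pi n}n\sigma'(n(z-s))\cos s\,ds. \tag{A.4}$$

The first formula shows that $|u_n|\le V$ on all of $\mathbb R$.

Now let $|z|\le n$, and substitute $s=z-y/n$ in (A.4). If $|y|/n\le2$, then $s$ lies in the interval of integration, since $n+2\le\pi n$. The sine and cosine are 1-Lipschitz and bounded by 1, and $\int\sigma'=1$. Hence

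$$|u_n(z)-\sin z|,\ \ |u_n'(z)-\cos z|\ \le\ \int_{\mathbb R}|\sigma'(y)|\min\{2,|y|/n\}\,dy.$$

The right-hand side tends to zero by dominated convergence.

For each $n$, replace (A.3) by a Riemann sum

$$\varphi_n(z)=\sum_{r=1}^{L}b_r\,\sigma(n(z-s_r)),\qquad s_r=-\pi n+\frac{2\pi nr}{L},\qquad b_r=\frac{2\pi n}{L}\cos s_r.$$

The function $\sigma$ is bounded and uniformly continuous, since it has finite limits at $\pm\infty$. So, as $L\to\infty$, these sums converge to $u_n$ uniformly on $\mathbb R$. Their derivatives are Riemann sums for $u_n'$, and converge uniformly on $[-n,n]$ because $\sigma'$ is continuous. Choose $L=L(n)>p$ so that both errors are at most $1/n$. Then

$$|\varphi_n|\le V+1\ \text{ on }\mathbb R,\qquad \varphi_n\to\sin\ \text{ in }C^1\text{ on every bounded interval}. \tag{A.5}$$

**Final step. Approximation and absorption.** Put

$$F_n(q)=\sum_{j=1}^m c_j\,\varphi_n(\langle k_j,q\rangle+\beta_j),\qquad R=1+(V+1)\sum_{j=1}^m|c_j|.$$

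The map $F_n$ has the form (2.1), with $M=mL>p$ neurons labelled by the pairs $(j,r)$:

$$A_{(j,r)}=nk_j,\qquad B_{(j,r)}=b_rc_j,\qquad\theta_{(j,r)}=n(\beta_j-s_r).$$

By the bound in (A.5), $F_n(\mathbb R^p)\subset Q_R$ for every $n$. The number $R$ does not depend on $n$, so (A.2) and the convergence in (A.5) let us choose $F=F_n$ with

$$\|F-T\|_{C^1(Q_R)}<\min\{\delta/3,\ 1-\lambda\}.$$

Together with (A.1), this gives (2.2) and $F(Q_R)\subset Q$. Since $Q_R$ contains both $Q$ and $F(\mathbb R^p)$, (2.3) follows. ∎
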